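\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\epsilon}

\title{Tight convex approximations of joint ambiguous chance constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A joint ambiguous chance constraint requires several uncertain inequalities to hold simultaneously with high probability, under every distribution with a given mean, dispersion and support. With a bounded support such constraints are nonconvex and NP-hard, and the standard safe approximations can overstate the safety margin by a factor proportional to the number of inequalities. We determine how much has to be lost. For right-hand side uncertainty with known mean, mean absolute deviation and range, a second-order cone program loses at most a factor $4/3$, in any dimension and for any number of inequalities. No convex approximation guarantees a smaller factor, and neither does any polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. At risk level $\eps$, the optimal factor is $4/3+O(\eps)$ for general convex moment information and $27/23+O(\eps)$ for covariance information. When the uncertainty multiplies the decisions, the factor $4/3$ becomes exactly $1+R$, where $R$ is the ratio by which a nominal slack can vary. We deduce optimal approximation ratios for safety stock and production planning models, and a dimension-free guarantee for independent perturbations.

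\medskip\noindent\textit{Keywords:} joint chance constraints, distributionally robust optimization, mean absolute deviation, safe approximation, hardness of approximation
\end{abstract}

\section{Introduction}

A tight tail bound turns a probabilistic requirement into a deterministic one. \citet{roos} found such bounds for a random variable with known support, mean and mean absolute deviation (MAD). For $Z\in[-1,1]$ with mean zero and MAD $d$, their result gives
\begin{equation}\label{eq:roos}
\sup_{\bP}\bP(Z>y)=\begin{cases}\min\{d/(2y),\,1-d/2\},&0<y<1,\\ 0,&y\ge1.\end{cases}
\end{equation}
For $\eps<1/2$, the inequality $Z\le y$ therefore holds with worst-case probability at least $1-\eps$ precisely when $y\ge\min\{1,d/(2\eps)\}$.

Most models need several inequalities to hold together. \citet{roos} name convexity and convex approximation as the two main questions about chance constraints, and note how difficult both become in the joint case. The exact conic reformulation of \citet{hrkw} needs an unbounded support, and those authors show that tractability is lost without it.

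The obstruction is the jump of \eqref{eq:roos} at $y=1$. Take two perturbations with $d=\eps$, and require that $Z_1\le y_1$ and $Z_2\le y_2$ with probability at least $1-\eps$. The safety margins $(1/2,1)$ and $(1,1/2)$ are feasible, but $(y,y)$ is infeasible for every $y<1$. The midpoint $(3/4,3/4)$ must thus be enlarged by a factor $4/3$. Our main result is that this small example is the worst case. No number of perturbations and no system of inequalities produces a larger gap.

To state this precisely, let $Z\in\bR^n$ be a mean-zero perturbation with distribution in an ambiguity set $\cP$. Let $D$ be a convex set of decisions, let $a_1,\dots,a_m$ be affine maps into $\bR^n$, and let the nominal slacks $y_1,\dots,y_m$ be concave functions. For $\eps\in(0,1)$ and a perturbation level $\rho>0$, put
\begin{equation}\label{eq:X}
\cX(\rho)=\Big\{x\in D:\ \inf_{\bP\in\cP}\bP\big(\rho\,a_j(x)^\top Z\le y_j(x),\ j=1,\dots,m\big)\ge1-\eps\Big\}.
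\end{equation}
The feasible region is $\cX(1)$. As usual in robust optimization \citep{ben09}, we call $\cS$ a \emph{safe approximation with factor $c$} if
\begin{equation}\label{eq:factor}
\cX(c)\subseteq\cS\subseteq\cX(1).
\end{equation}
Such a set accepts only feasible decisions, and it accepts every decision that withstands perturbations $c$ times as large. We speak of \emph{right-hand side uncertainty} when the $a_j$ are constant and nonzero, and of \emph{left-hand side uncertainty} in general.

Table~\ref{tab} lists the results. The lower bounds hold unconditionally for convex approximations, and for all polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$. To our knowledge, no factor independent of $m$ and $n$ was known for these constraints.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Information besides mean and support&Uncertainty&Factor&Lower bound\\
\midrule
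MAD, or any homogeneous dispersion&right&$4/3$&$4/3$\\
MAD, or any homogeneous dispersion&left&$1+R$&$1+R$\\
Covariance bound&right&$27/23+O(\eps)$&$27/23$\\
Any convex moment bounds&right&$4/3+O(\eps)$&$4/3$\\
Any convex moment bounds&left&$1+R/(1-\eps)$&$1+R$\\
\bottomrule
\end{tabular}
\caption{Factors in \eqref{eq:factor}. Here $R$ bounds the ratio of the largest to the smallest value of each $y_j$ on $D$. The first three rows need a mild condition on the support, which symmetric supports satisfy for all $\eps<1/2$.}\label{tab}
\end{table}

The upper bounds rest on one property of moment ambiguity sets. Nature can exchange a violation that is $r$ times too large for about $r$ times as many marginal violations. A bound on the worst-case \emph{probability} of a violation is therefore also a bound on its expected \emph{size}, and the size can be controlled by convex constraints. The lower bounds embed the example above in Label Cover.

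\emph{Outline and contributions.} Section~\ref{sec:upper} constructs the approximations and Section~\ref{sec:lower} proves their optimality. Sections~\ref{sec:compare} and~\ref{sec:prior} relate them to existing methods. Section~\ref{sec:OR} converts the factors into guarantees on cost and profit. Section~\ref{sec:indep} treats independent perturbations.

\section{Novel safe approximations}

We consider ambiguity sets
\begin{equation}\label{eq:P}
\cP=\{\bP:\ \bP(Z\in K)=1,\ \bE_\bP[Z]=0,\ \bE_\bP[\phi(Z)]\preceq d\}.
\end{equation}
The support $K\subseteq\bR^n$ is closed and convex, with $0$ in its interior. The order $\preceq$ comes from a closed convex cone $\cC$ in a Euclidean space. The dispersion function $\phi$ is continuous and convex for this order, and $d-\phi(0)$ lies in the interior of $\cC$. The \emph{mean-MAD set} has $K=[-1,1]^n$, $\phi(z)=(|z_1|,\dots,|z_n|)$ and the componentwise order.

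Call $K$ \emph{balanced} if $-qK\subseteq(1-q)K$ for some $q\in(\eps,1/2]$. The inclusion then also holds for all smaller $q>0$. A box $\prod_i[-l_i,u_i]$ is balanced when $\eps<\min\{l_i,u_i\}/(l_i+u_i)$ for all $i$. We distinguish three cases, each with a constant $\kappa>1$:
\begin{center}
\begin{tabular}{lll}
(H)&$\phi$ is positively homogeneous and $K$ is balanced:&$\kappa=4$;\\
(V)&$\phi(z)=zz^\top$, $d=\Sigma$, semidefinite order, $K$ balanced:&$\kappa=27(1-\eps)/4$;\\
(G)&no further assumption:&$\kappa=(1+\sqrt{1-\eps})^2$.
\end{tabular}
\end{center}

Every mean-zero distribution on a sufficiently small ball around $0$ belongs to $\cP$. Such a distribution can give probability arbitrarily close to one to any open half-space with $0$ on its boundary. Hence every $x\in\cX(\rho)$ satisfies
\begin{equation}\label{eq:pos}
y_j(x)\ge0,\qquad\text{and}\qquad y_j(x)>0\ \text{ if }a_j(x)\ne0.
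\end{equation}
In particular, $\cX(\rho)$ shrinks as $\rho$ grows.

\subsection{Dimension-free guarantees}\label{sec:upper}

The first lemma strengthens a tail bound to a bound on the size of violations. We write $\bE[Y;V]$ for $\bE[Y\mathbf 1_V]$.

\begin{lemma}\label{lem:size}
Let $r$ be a maximum of finitely many linear functions, and let $V=\{z:r(z)>1\}$. Suppose that $\bP(V)\le\eps$ for all $\bP\in\cP$. Then every $\bP\in\cP$ satisfies
\begin{equation}\label{eq:size}
\bE_\bP[g(r(Z));V]\le\eps,\qquad
g(r)=\begin{cases}r&\text{in case {\rm(H)}},\\(1-\eps)r^2&\text{in case {\rm(V)}},\\(1-\eps)r+\eps&\text{in case {\rm(G)}}.\end{cases}
\end{equation}
In all three cases,
\begin{equation}\label{eq:short}
\kappa\,\bE_\bP[1-1/r(Z);V]\le\eps.
\end{equation}
\end{lemma}

\begin{proof}
Assume $p=\bP(V)>0$. For an integer $k\ge1$, define on $V$
\[
s(z)=\max\big\{1,\min\{k,(1-1/k)r(z)\}\big\}.
\]
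Then $1\le s<r$, so $z\mapsto z/s(z)$ maps $V\cap K$ into itself. Also $s\uparrow r$ as $k\to\infty$. By monotone convergence it suffices to prove \eqref{eq:size} with $s$ in place of $r$.

\emph{Case (G).} Let $M=\bE[s;V]$. Leave the mass outside $V$ in place. Move the mass at each $z\in V$ to $z/s(z)$ and multiply it by $s(z)$. The resulting measure $\nu$ has total mass $N=1-p+M$, first moment zero, and $\nu(V)=M$. Convexity gives $s\,\phi(z/s)\preceq\phi(z)+(s-1)\phi(0)$, so
\[
\int\phi\,{\rm d}\nu\preceq d+(N-1)\phi(0)\preceq Nd .
\]
Thus $\nu/N\in\cP$ and $M\le\eps N$. This is the inequality $(1-\eps)M+\eps p\le\eps$.

\emph{Cases (H) and (V).} Let $\ell=1$ in case (H) and $\ell=2$ in case (V), and put $M=\bE[s^\ell;V]$. Let $W$ have the distribution of $Z/s(Z)$ under the probability measure $s^\ell\mathbf 1_V\bP/M$. For $q$ slightly larger than $\eps$, let
\[
Z'=\begin{cases}W&\text{with probability }q,\\-q\,\bE[W]/(1-q)&\text{with probability }1-q.\end{cases}
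\]
This vector has mean zero, lies in $K$ because $K$ is balanced, and lies in $V$ with probability at least $q>\eps$. It must therefore violate the dispersion bound.

In case (H) we have $\bE[W]=-\bE[Z;V^c]/M$. Homogeneity and Jensen's inequality give
\[
\bE[\phi(Z')]=\frac qM\Big(\bE[\phi(Z);V]+\phi\big(\bE[Z;V^c]\big)\Big)\preceq\frac qM\,d .
\]
Since $d\succeq0$, this forces $M<q$. In case (V) we have $\bE[W]\bE[W]^\top\preceq\bE[WW^\top]\preceq\Sigma/M$, so
\[
\bE[Z'Z'^\top]=q\,\bE[WW^\top]+\frac{q^2}{1-q}\bE[W]\bE[W]^\top\preceq\frac{q}{(1-q)M}\,\Sigma .
\]
This forces $(1-q)M<q$. Letting $q\downarrow\eps$ proves \eqref{eq:size}.

Finally, \eqref{eq:short} follows from $\kappa(1-1/r)\le g(r)$. With $u=\sqrt{1-\eps}$, the three cases of this inequality are the arithmetic-geometric mean inequalities
\[
r+\frac4r\ge4,\qquad r^2+\frac{27}{8r}+\frac{27}{8r}\ge\frac{27}4,\qquad u^2r+\frac{(1+u)^2}{r}\ge2u(1+u).\qedhere
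\]
\end{proof}

We next pass to the dual. A \emph{certificate} is a function
\begin{equation}\label{eq:cert}
F(z)=\lambda_0+\lambda^\top z+\langle\gamma,\phi(z)\rangle,\qquad
\gamma\in\cC^*,\quad\lambda_0+\langle\gamma,d\rangle\le\eps,\quad F\ge0\text{ on }K,
\end{equation}
where $\cC^*$ is the dual cone. A certificate is convex and has expectation at most $\eps$ under every $\bP\in\cP$. In particular $F(0)\le\eps$. The following converse is the classical duality for moment problems \citep{isii}.

\begin{lemma}\label{lem:dual}
If $h\ge0$ is measurable and $\sup_{\bP\in\cP}\bE_\bP[h(Z)]\le\eps$, then some certificate satisfies $F\ge h$ on $K$.
\end{lemma}

\begin{proof}
Let $G(\mu,d')$ be the supremum of $\bE[h(Z)]$ when $(0,d)$ in \eqref{eq:P} is replaced by $(\mu,d')$. This function is concave and nondecreasing in $d'$. It is finite at $(0,d)$, and point masses show that it is nonnegative near $(0,d)$. It thus has a supergradient $(\lambda,\gamma)$ there, with $\gamma\in\cC^*$. For $z\in K$,
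\[
h(z)\le G(z,\phi(z))\le G(0,d)+\lambda^\top z+\langle\gamma,\phi(z)-d\rangle,
\]
and the right-hand side is a certificate.
\end{proof}

\begin{theorem}[Right-hand side uncertainty]\label{thm:rhs}
Let the $a_j$ be constant and nonzero. Let $\cS$ consist of the $x\in D$ with $y(x)\ge0$ for which there are a certificate $F$ and vectors $v\in\bR^m$, $w\in\bR^m_+$ such that, for all $j$,
\begin{align}
F(z)&\ge w_ja_j^\top z-v_j\quad\text{for all }z\in K,\label{eq:major}\\
(\kappa+v_j)^2&\le4(\kappa-1)\,w_j\,y_j(x).\label{eq:cone}
\end{align}
Then $\cS$ is convex and is a safe approximation with factor $c=\kappa/(\kappa-1)$. In case {\rm(H)} this factor is $4/3$.
\end{theorem}

\begin{proof}
The conditions \eqref{eq:cert} and \eqref{eq:major} are convex in $(\lambda_0,\lambda,\gamma,v,w)$. Condition \eqref{eq:cone} is a rotated second-order cone constraint in $(v_j,w_j,y_j)$, and it is preserved when $y_j$ increases. Since $y_j$ is concave, $\cS$ is convex.

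\emph{Safety.} Let $x\in\cS$ and write $y_j=y_j(x)$. The identity
\[
(\kappa+v)^2-4(\kappa-1)(1+v)=(v-\kappa+2)^2
\]
and \eqref{eq:cone} give $w_jy_j\ge1+v_j$. If $z\in K$ and $a_j^\top z>y_j$, then \eqref{eq:major} gives $F(z)\ge1$. So $F$ majorizes the indicator of a violation, and $x\in\cX(1)$.

\emph{Tightness.} Let $x\in\cX(c)$. By \eqref{eq:pos} all $y_j$ are positive, and Lemma~\ref{lem:size} applies to $r(z)=\max_j c\,a_j^\top z/y_j$. By \eqref{eq:short} and Lemma~\ref{lem:dual}, some certificate satisfies $F\ge\kappa(1-1/r)$ on $V\cap K$. Fix $j$. Since $F\ge0$ on $K$ and $\kappa/c=\kappa-1$, every $z\in K$ with $a_j^\top z>0$ satisfies
\[
F(z)\ge f(a_j^\top z),\qquad\text{where } f(t)=\kappa-\frac{(\kappa-1)y_j}{t}.
\]
As $F$ is convex and $f$ is concave, the planar sets
\[
\{(a_j^\top z,u):z\in K,\ u\ge F(z)\}\qquad\text{and}\qquad\{(t,u):t>0,\ u<f(t)\}
\]
are convex and disjoint. A line that separates them is not vertical, because the first set contains points with a positive first coordinate and the second projects onto $(0,\infty)$. Write the line as $u=w_jt-v_j$. The first set lies above it, which is \eqref{eq:major}. The second lies below it, so $w_j\ge0$ and
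\[
\kappa+v_j\le\inf_{t>0}\Big(w_jt+\frac{(\kappa-1)y_j}t\Big)=2\sqrt{(\kappa-1)w_jy_j}.
\]
Taking $z=0$ in \eqref{eq:major} gives $v_j\ge-F(0)\ge-\eps$. Hence $\kappa+v_j>0$, and squaring gives \eqref{eq:cone}.
\end{proof}

At $\eps=0.05$ the factor is below $1.185$ in case (V) and below $1.345$ in case (G). The semi-infinite conditions are $m+1$ ordinary robust constraints, concave in $z$. For the mean-MAD set, the identity $\max_{|z|\le1}(bz-\gamma|z|)=(|b|-\gamma)^+$ makes the system explicit:
\begin{equation}\label{eq:socp}
\begin{aligned}
&\lambda_0+\gamma^\top d\le\eps,\qquad\sum_{i=1}^n(|\lambda_i|-\gamma_i)^+\le\lambda_0,\qquad\gamma,\,w,\,y(x)\ge0,\\
&\sum_{i=1}^n(|w_ja_{ji}-\lambda_i|-\gamma_i)^+\le\lambda_0+v_j,\qquad(4+v_j)^2\le12\,w_jy_j(x),\qquad j=1,\dots,m.
\end{aligned}
\end{equation}
For affine $y$ this takes $O(mn)$ linear constraints and $m$ three-dimensional cones.

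\citet{roos} prescribe the MAD exactly, whereas \eqref{eq:P} bounds it. For chance constraints this matters only when a MAD is within $\eps$ of its largest possible value.

\begin{proposition}\label{prop:exact}
If all $d_i<1-\eps$, then $\cX(\rho)$ is unchanged when the mean-MAD set is restricted to distributions with $\bE|Z_i|=d_i$ for all $i$.
\end{proposition}

\begin{proof}
Suppose that $\bP(V)>\eps$ for a Borel set $V$ and some $\bP$ in the mean-MAD set. Choose $q>\eps$ with $q\le\bP(V)$ and $q\le1-\max_id_i$. Scale the restriction of $\bP$ to $V$ to a measure $\nu$ of mass $q$. The numbers $m_i^\pm=d_i/2-\int z_i^\pm\,{\rm d}\nu$ are nonnegative, and $m_i^++m_i^-\le1-q$. Add to $\nu$ a measure of mass $1-q$ on $\{-1,0,1\}^n$ that gives mass $m_i^\pm$ to $\{z_i=\pm1\}$. The sum has mean zero and MADs exactly $d_i$, and gives $V$ probability at least $q$.
\end{proof}

When the $a_j$ depend on $x$, the products $w_ja_j(x)$ destroy the convexity of \eqref{eq:major}. We then fix the weights $w_j$ in advance. This gives a worst-case conditional value-at-risk (CVaR) approximation in the sense of \citet{chen10} and \citet{zymler}, with a fixed threshold. Lemma~\ref{lem:size} tells us which weights to take.

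\begin{theorem}[Left-hand side uncertainty]\label{thm:lhs}
Suppose that $0<b_j\le y_j(x)\le Rb_j$ on $D$. Put $\delta=0$ in case {\rm(H)} and $\delta=\eps$ in case {\rm(G)}, and let
\[
c=1+\frac R{1-\delta},\qquad w_j=\frac{c}{(c-1)b_j}.
\]
Let $\cS$ consist of the $x\in D$ for which some certificate satisfies
\begin{equation}\label{eq:cvar}
F(z)\ge1+w_j\big(a_j(x)^\top z-y_j(x)\big)\quad\text{for all }z\in K\text{ and all }j.
\end{equation}
Then $\cS$ is convex and is a safe approximation with factor $c$.
\end{theorem}

\begin{proof}
The conditions are jointly convex in $x$ and the coefficients of $F$, and they imply $F\ge1$ wherever an inequality is violated. So $\cS$ is convex and contained in $\cX(1)$.

Let $x\in\cX(c)$ and $r(z)=\max_jc\,a_j(x)^\top z/y_j(x)$. The number $k_j=w_jy_j(x)$ lies between $c/(c-1)$ and $Rc/(c-1)=(1-\delta)c$. Hence the right-hand side of \eqref{eq:cvar} is at most
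\[
1+k_j\Big(\frac{r(z)}c-1\Big)=\Big(1-k_j\frac{c-1}c\Big)+\frac{k_j}c\big(r(z)-1\big)\le(1-\delta)\big(r(z)-1\big)^+ .
\]
By \eqref{eq:size}, the last function has worst-case expectation at most $\eps$. Lemma~\ref{lem:dual} provides the certificate.
\end{proof}

For the mean-MAD set and affine $y$, condition \eqref{eq:cvar} reduces to $O(mn)$ linear constraints, as in \eqref{eq:socp}.

\subsection{Matching lower bounds}\label{sec:lower}

A nonconvex method could in principle beat every convex approximation. The next lemma lets us exclude this. It says that it is hard to tell whether a polytope contains a zero-one vector or only nearly constant vectors. The proof is in Appendix~\ref{app:lc}.

\begin{lemma}\label{lem:lc}
Fix rational $\theta,\eta\in(0,1)$. The input consists of a polytope $D$ given by rational linear constraints, a rational linear map $\xi:D\to[0,1]^m$, and positive rational weights $\omega_j$ with sum one. It is NP-hard to distinguish the following cases.
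\begin{itemize}
\item[{\rm(Y)}] Some $x\in D$ has $\xi(x)\in\{0,1\}^m$ and $\omega^\top\xi(x)=\theta$.
\item[{\rm(N)}] For every $x\in D$, the indices with $|\xi_j(x)-\theta|\le\eta$ have total weight at least $1-\eta$.
\end{itemize}
\end{lemma}

\begin{theorem}[Optimality]\label{thm:lower}
Fix a rational $\eps\in(0,1/2)$ and $c\ge1$. Consider one of the following classes, with $K=[-1,1]^n$, affine $y$, and $D$ a polytope:
\begin{itemize}
\item[{\rm(i)}] mean-MAD ambiguity and right-hand side uncertainty, with $c<4/3$;
\item[{\rm(ii)}] mean-MAD ambiguity and left-hand side uncertainty, with $1\le y_j\le R$ on $D$ for a fixed rational $R\ge1$, and $c<1+R$;
\item[{\rm(iii)}] case {\rm(V)} and right-hand side uncertainty, with $c<27/23$.
\end{itemize}
Then some instance has no convex safe approximation with factor $c$. Moreover, it is NP-hard to distinguish instances with $\cX(c)\ne\emptyset$ from instances with $\cX(1)=\emptyset$. In {\rm(i)} and {\rm(ii)} the MADs may be either bounded or prescribed.
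\end{theorem}

\begin{proof}
By increasing $c$ we may assume it is rational. Given positive weights $\omega$ with sum one and a vector $\xi\in[0,1]^m$, take $n=m$ and the inequalities
\begin{equation}\label{eq:rows}
c^{-1}\alpha(\xi_j)\,Z_j\le\beta(\xi_j),\qquad j=1,\dots,m.
\end{equation}
The affine functions $\alpha,\beta$ and the rational number $\theta$ are as follows.
\[
\begin{array}{lcccc}
\toprule
&\theta&\alpha(\xi)&\beta(\xi)&\alpha(\theta)/\beta(\theta)\\
\midrule
\text{(i)}&1/2&1&1-\xi/2&4/3\\
\text{(ii)}&\text{small}&1+(R/\theta-1)\xi&1+(R-1)\xi&(1+R-\theta)/(1+(R-1)\theta)\\
\text{(iii)}&4/9&1&1-\xi/3&27/23\\
\bottomrule
\end{array}
\]
In (ii), choose $\theta$ so that the last entry exceeds $c$. Put $d=2\eps\omega$ in (i) and (ii), and $\Sigma=\eps\operatorname{diag}(\omega)+2\eps^2\omega\omega^\top$ in (iii). Choose $t\in(2\eps,1)$ and then a rational $\eta\in(0,1-t)$ such that
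\begin{equation}\label{eq:t}
t\,\alpha(\xi)>c\,\beta(\xi)\qquad\text{whenever }|\xi-\theta|\le\eta.
\end{equation}
These constants do not depend on $m$ or $\omega$.

\emph{A zero-one vector with $\omega^\top\xi=\theta$ is feasible at level $c$.} If $\xi_j=0$, the inequality at level $c$ reads $Z_j\le1$ and always holds. Let $\xi_j=1$ and $u=\eps\omega_j$. In (i) and (ii) the inequality reads $Z_j\le\theta$, and fails with probability at most $\bE[Z_j^+]/\theta\le u/\theta$. In (iii) it reads $Z_j\le2/3$, and by Cantelli's inequality it fails with probability at most
\[
\frac{u+2u^2}{u+2u^2+4/9}\le\frac{9u}{4}\cdot\frac{1+2u}{1+9u/4}\le\frac u\theta .
\]
The union bound gives a total risk of at most $\eps\,\omega^\top\xi/\theta=\eps$.

\emph{A vector as in {\rm(N)} is infeasible at level $1$.} Put $q=\eps/t<1/2$, and let $e_j$ be the unit vectors. Let $Z=te_j$ with probability $q\omega_j$ for each $j$, and $Z=-\eps\omega/(1-q)$ otherwise. Then $Z\in[-1,1]^m$, $\bE[Z]=0$, $\bE|Z_j|=2\eps\omega_j$ and
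\[
\bE[ZZ^\top]=t\eps\operatorname{diag}(\omega)+\frac{\eps^2}{1-q}\,\omega\omega^\top\preceq\Sigma .
\]
So this distribution is admissible in all three classes. By \eqref{eq:t}, it violates \eqref{eq:rows} with probability at least $q(1-\eta)>\eps$.

Substituting $\xi=\xi(x)$ from Lemma~\ref{lem:lc} now proves NP-hardness. For the first assertion, take $x=\xi\in[0,1]^m$, equal weights, and $\theta m$ an integer. All zero-one vectors with $\theta m$ ones lie in $\cX(c)$, but their average $(\theta,\dots,\theta)$ lies outside $\cX(1)$.
\end{proof}

Letting $R$ grow shows that, for unrestricted left-hand side uncertainty, no constant factor is possible.

\subsection{Comparison with other approximations}\label{sec:compare}

The usual approximations lose a factor of order $m$ already for mean-MAD ambiguity with right-hand side uncertainty. Fix $\eps<1/2$.

\emph{Discarding the support} makes the reformulation of \citet{hrkw} applicable. Take the inequalities $Z_j\le x$ with $d_j=2\eps$, so that $x=c$ lies in $\cX(c)$. Without the support the worst-case risk is $\min\{1,m\eps/x\}$. The factor is therefore at least $m$.

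\emph{The Bonferroni approximation} \citep{ns,xaj} divides $\eps$ among the inequalities. Take $m$ copies of $Z_1\le x$, so that $x=cd_1/(2\eps)$ lies in $\cX(c)$. Under any division some copy receives at most $\eps/m$, and requires $x\ge\min\{1,md_1/(2\eps)\}$. For small $d_1$ the factor is at least $m$.

\emph{The worst-case CVaR approximation} requires $\sup_\bP\bE_\bP[\max_j(1+w_j(a_j^\top Z-y_j))^+]\le\eps$, with weights fixed up to a common multiple. Take the inequalities $Z_j\le x_j$ with a common small MAD $d$, and let $w_1$ be the smallest weight. The point with $x_1=cd/\eps$ and $x_j=mx_1$ for $j>1$ lies in $\cX(c)$. To accept it we need $w_1x_1\ge1-\eps$, because of the point mass at $0$. We also need $mdw_1(1-mx_1)/2\le\eps$, because of the distribution with mass $d/2$ at each $\pm e_j$ and the rest at $0$. As $d\to0$, these conditions force $c\ge(1-\eps)m/2$.

Optimizing the CVaR weights together with $x$ is a nonconvex problem, usually handled by alternating minimization. A solution of \eqref{eq:socp} satisfies the CVaR condition with its own weights $w$. Alternating minimization started there inherits the guarantee of Theorem~\ref{thm:rhs}.

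\subsection{Prior work on joint ambiguous chance constraints}\label{sec:prior}

The closest work is that of \citet{hrkw}. They prove conic representability under three conditions: right-hand side uncertainty, a conic support, and a positively homogeneous dispersion function. They also prove that relaxing any of these leads to intractability. Theorems~\ref{thm:rhs}--\ref{thm:lower} quantify that intractability.

Biconvex reformulations by moment duality appear in \citet{zymler} and \citet{xa18}. In our notation they use $w_jy_j\ge1+v_j$ in place of \eqref{eq:cone}. \citet{xa20} solve chance-constrained covering problems, including ambiguous ones, by relaxing the constraint and scaling up the solution. Their cost is within a constant factor of the optimum, but the violation probability may exceed $\eps$ by a constant factor. Theorem~\ref{thm:rhs} follows the same relax-and-scale principle. The new ingredient is the constant $\kappa>1$ in \eqref{eq:short}, which removes the excess risk.

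\citet{deo} find the asymptotic loss of the CVaR approximation as $\eps\to0$ under tail assumptions on the distribution. \citet{ckw} compare approximations for Wasserstein ambiguity. See \citet{kj} for a survey. The inequality $4(1-1/r)\le r$ is also the source of the bound $4/3$ on the price of anarchy \citep{rt}.

\section{Distribution-free guarantees for OR models}\label{sec:OR}

When decisions can be scaled, the inclusions \eqref{eq:factor} bound the objective value. In this section $\cP$ is the mean-MAD set, $\eps<1/2$ is rational, and $D$ is a polyhedral cone. Both methods return decisions that satisfy the original chance constraint.

\subsection{Safety stocks}

A firm assembles $n$ products from $m$ components. Product demands deviate from their means by $Z$, in normalized units, and the resulting extra demand for component $j$ is $a_j^\top Z$. A plan $x\in D$ provides safety stocks $y_j(x)$, which are linear in $x$, at a nonnegative linear cost. All demand must be met with probability at least $1-\eps$.

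\begin{theorem}\label{thm:stock}
The minimum cost subject to \eqref{eq:socp} is at most $4/3$ times the optimal cost. Approximating the optimal cost within any smaller constant ratio is NP-hard.
\end{theorem}

\begin{proof}
If $x\in\cX(1)$, then $\frac43x\in\cX(\frac43)\subseteq\cS$. For hardness, take an instance of Theorem~\ref{thm:lower}(i) with polytope $D_0$, and let $D=\{(u,ux):u\ge0,\ x\in D_0\}\cup\{0\}$. Minimize $u$ subject to the chance constraint on $Z_j\le u\beta(\xi_j(x))$, whose right-hand side is linear on $D$. In case (Y) the value $u=1$ is feasible. In case (N) no $u\le c$ is feasible.
\end{proof}

\subsection{Production planning}

A plan $x\in D$ earns a nonnegative linear profit and uses $\mu_j^\top x+a_j(x)^\top Z$ units of resource $j$. Here $a_j$ is linear and $\mu_j^\top x\ge0$ on $D$. All capacities $b_j>0$ must suffice with probability at least $1-\eps$. The slacks $y_j(x)=b_j-\mu_j^\top x$ can vanish, so Theorem~\ref{thm:lhs} does not apply directly. Halving a plan, however, restores half of every capacity.

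\begin{theorem}\label{thm:prod}
The linear program that maximizes profit subject to \eqref{eq:cvar}, with $w_j=2/b_j$, earns at least half the optimal profit. Guaranteeing any larger constant fraction is NP-hard.
\end{theorem}

\begin{proof}
Let $x\in\cX(1)$, and let $r(z)$ be the maximum of $0$ and the ratios $a_j(x)^\top z/y_j(x)$ with $a_j(x)\ne0$. By \eqref{eq:pos} this is well defined, and $0\le y_j(x)\le b_j$. At the plan $x/2$, the right-hand side of \eqref{eq:cvar} equals
\[
\frac{a_j(x)^\top z-y_j(x)}{b_j}\le\big(r(z)-1\big)^+ .
\]
By Lemmas~\ref{lem:size} and~\ref{lem:dual}, the linear program accepts $x/2$. For hardness, take Theorem~\ref{thm:lower}(ii) with $R=1$ and form the cone $D$ as in the previous proof. Maximize $u$ subject to the chance constraint on $u\alpha(\xi_j(x))Z_j\le1$. In case (Y) the value $u=1$ is feasible. In case (N) no $u\ge1/c$ is feasible.
\end{proof}

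\section{More results for independent perturbations}\label{sec:indep}

Now let $\cP$ in \eqref{eq:X} consist of the distributions with \emph{independent} coordinates $Z_i\in[-1,1]$, mean zero and $\bE|Z_i|=d_i\in(0,1]$. This is the model of \citet{postek}. The set is not convex, and Lemma~\ref{lem:size} is not available.

\subsection{One perturbation per inequality}

For the inequalities $Z_j\le y_j(x)$, \citet{roos} give a safe approximation that uses the bound $d_j/(2y_j)$ whenever $d_j\le2\eps$. In the first example of Section~\ref{sec:compare} it requires $(1-\eps/x)^m\ge1-\eps$, so its factor grows linearly with $m$. The optimal factor is obtained by replacing $1/y$ with
\[
H(y)=\begin{cases}4/(3y),&0<y\le2/3,\\(4-3y)^+,&y\ge2/3.\end{cases}
\]

\begin{proposition}\label{prop:ind}
Let $\eps<1/2$ be rational. The constraint $\sum_j\log\big(1-d_jH(y_j(x))/2\big)\ge\log(1-\eps)$, on the domain where its terms are defined, gives a convex safe approximation with factor $4/3$. Both conclusions of Theorem~\ref{thm:lower} hold for every $c<4/3$.
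\end{proposition}

\begin{proof}
The function $H$ is convex and nonincreasing, so the constraint is convex. Let $\psi(y)=\mathbf 1\{y<1\}/y$. By \eqref{eq:roos} and $1-d_j/2>\eps$, a point $x\in D$ lies in $\cX(\rho)$ exactly when it satisfies the same constraint with $\psi(y_j/\rho)$ in place of $H(y_j)$. The inclusions \eqref{eq:factor} follow from $\psi(y)\le H(y)\le\psi(3y/4)$.

For the lower bounds, repeat the proof of Theorem~\ref{thm:lower}(i). Let $\Lambda=-\log(1-\eps)$, and take $d=2\eps'\omega$ with a rational $\eps'$ such that $t\Lambda/(1-\eta)<\eps'<\Lambda$. Split every index into a large constant number of copies, so that all weights are small. For a zero-one vector, the individual risks $p_j$ at level $c$ are small and sum to at most $\eps'$, so $-\sum_j\log(1-p_j)\le\Lambda$. For a vector as in (N), let $Z_j=\pm t$ with probability $\eps'\omega_j/t$ each, and $Z_j=0$ otherwise. The risk at level $1$ is then at least $1-\exp(-\eps'(1-\eta)/t)>\eps$.
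\end{proof}

\subsection{Sums of random variables}

A dimension-free factor also exists when each inequality involves an arbitrary weighted sum of the perturbations. Let $T$ have independent coordinates equal to $\pm1$ with probability $d_i/2$ each, and to $0$ otherwise. \citet{bh} proved that $\bE_\bP[h(Z)]\le\bE[h(T)]$ for every convex $h$ and every $\bP\in\cP$.

\begin{theorem}\label{thm:ind}
For independent perturbations, right-hand side uncertainty and $\eps\le1/20$, the set
\[
\cS=\Big\{x\in D:\ y(x)>0,\quad\bE\Big[\Big(\max_j\frac{8\,a_j^\top T}{y_j(x)}-3\Big)^+\Big]\le5\eps\Big\}
\]
is convex and is a safe approximation with factor $8$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:ind}.
\end{proof}

The expectation is over a single known distribution with up to $3^n$ atoms. We claim neither a polynomial-size representation of this set nor optimality of the constant $8$.

\section{Conclusion and outlook}

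A bounded support makes joint ambiguous chance constraints nonconvex, but only to a limited extent. Under mean-MAD ambiguity, the cost of convexity and the cost of polynomial-time computation coincide, assuming $\mathrm P\ne\mathrm{NP}$. Both equal $4/3$ for right-hand side uncertainty and $1+R$ for left-hand side uncertainty.

Three questions remain. In cases (V) and (G), our upper and lower bounds meet only as $\eps\to0$. For independent perturbations and $\eps\le1/20$, the best convex factor lies between $4/3$ and $8$. Finally, the hardness proof of Theorem~\ref{thm:stock} uses side constraints, so a better ratio may be possible when safety stocks can be chosen freely.

\appendix

\section{Proof of Lemma~\ref{lem:lc}}\label{app:lc}

A Label Cover instance is a bipartite graph with edge set $E$, together with a map $\pi_e:[L]\to[L]$ for each edge $e=(u,v)$. Here $[L]=\{1,\dots,L\}$. A labeling $\ell$ of the vertices satisfies $e$ if $\ell(u)=\pi_e(\ell(v))$. We use the following theorem \citep{almss,raz}: for every $\delta>0$ there is an $L$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most $\delta|E|$ edges. Take $\delta=\eta^3$.

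The reduction uses a polytope of label distributions, as in hardness proofs for quadratic programming \citep{br}, and the biased long code of \citet{ds}. A point $x\in D$ assigns a probability vector $x_u$ on $[L]$ to every vertex $u$, subject to
\[
x_u(b)=\sum_{a:\,\pi_e(a)=b}x_v(a)\qquad\text{for all }e=(u,v)\in E,\ b\in[L].
\]
The indices $j$ are the pairs $(e,B)$ with $e=(u,v)\in E$ and $B\subseteq[L]$. Put
\[
\xi_{(e,B)}(x)=\sum_{b\in B}x_u(b),\qquad\omega_{(e,B)}=\frac{\theta^{|B|}(1-\theta)^{L-|B|}}{|E|}.
\]
Since $L$ is constant, the construction has polynomial size. Under the weights $\omega$, each label belongs to $B$ independently with probability $\theta$. So every $x\in D$ satisfies
\begin{equation}\label{eq:var}
\omega^\top\xi(x)=\theta,\qquad\sum_j\omega_j\big(\xi_j(x)-\theta\big)^2=\frac{\theta(1-\theta)}{|E|}\sum_{(u,v)\in E}\|x_u\|_2^2 .
\end{equation}

If a labeling satisfies all edges, its point masses form an $x\in D$ with $\xi(x)\in\{0,1\}^m$. This is case (Y).

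Suppose instead that no labeling satisfies more than $\delta|E|$ edges, and let $x\in D$. Label the vertices independently according to $x$. For $e=(u,v)$, the labels $\ell(u)$ and $\pi_e(\ell(v))$ are independent and both have distribution $x_u$. Thus $e$ is satisfied with probability $\|x_u\|_2^2$, and the second expression in \eqref{eq:var} is at most $\delta$. By Chebyshev's inequality, the indices with $|\xi_j(x)-\theta|>\eta$ have weight at most $\delta/\eta^2=\eta$. This is case (N).\qed

\section{Proof of Theorem~\ref{thm:ind}}\label{app:ind}

Each function $(8a_j^\top z/y_j-3)^+$ is convex and nonincreasing in $y_j>0$, so $\cS$ is convex. For $y=y(x)>0$ let
\[
r(z)=\max\Big\{0,\ \max_j\frac{8a_j^\top z}{y_j}\Big\}.
\]
This function is convex and subadditive. If $a_j^\top z>y_j$ for some $j$, then $(r(z)-3)^+>5$. Markov's inequality and the bound of \citet{bh} give $\cS\subseteq\cX(1)$.

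Now let $x\in\cX(8)$. Under independent symmetric $Z_i=\pm d_i$, each $a_j^\top Z$ is positive with probability at least $1/4$. Hence $y>0$, and $\bP(r(Z)>1)\le\eps$ for all $\bP\in\cP$. We must show that $\bE[(r(T)-3)^+]\le5\eps$. Put $\sigma_i=\max_j8|a_{ji}|/y_j$, and order the coordinates so that $\sigma_i\le1$ exactly for $i\le k$.

\emph{Large coordinates.} For $i>k$ choose $s_i\in[1,\sigma_i)$ with $d_is_i\le1$. Let $Z_i=\pm1/s_i$ with probability $d_is_i/2$ each, and $Z_i=0$ otherwise. For $i\le k$ let $Z_i=T_i$. The product of these distributions belongs to $\cP$.

Condition on all the $|Z_i|$, and suppose that $Z_i\ne0$ for some $i>k$. Take $j$ attaining $\sigma_i$. With probability $1/2$, the $i$th term of $8a_j^\top Z/y_j$ exceeds $1$. Independently, the sum of the other terms is nonnegative with probability at least $1/2$. Therefore
\[
\prod_{i>k}(1-d_is_i)\ge1-4\eps>0 .
\]
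In particular $s_i=1/d_i$ cannot be an admissible choice, so $d_i\sigma_i\le1$. We may thus let $s_i\uparrow\sigma_i$, and obtain
\begin{equation}\label{eq:large}
\sum_{i>k}d_i\sigma_i\le-\log(1-4\eps).
\end{equation}

\emph{Small coordinates.} We use the stopping argument of \citet{hj}. Let $W_l=\sum_{i\le l}T_ie_i$ and $A_t=\bE[(r(W_k)-t)^+]$. Let $\tau$ be the first $l\le k$ with $r(W_l)>1$, and $\tau=\infty$ if there is none. Given $T_1,\dots,T_l$, the vector $T-W_l$ is symmetric. So $\bP(\tau\le k)\le2\bP(r(T)>1)\le2\eps$.

On $\{\tau=l\}$ we have $r(W_l)\le2$, and hence $r(W_k)\le2+r(W_k-W_l)$. The increment $W_k-W_l$ is independent of this event, and $\bE[(r(W_k-W_l)-1)^+]\le A_1$ by Jensen's inequality. Thus $A_3\le2\eps A_1$. Also $A_1\le2\bP(\tau\le k)+A_3\le4\eps+A_3$. Together these give $A_3\le8\eps^2/(1-2\eps)$.

Finally, $r(T)\le r(W_k)+\sum_{i>k}\sigma_i|T_i|$. With \eqref{eq:large} this yields
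\[
\frac1\eps\,\bE[(r(T)-3)^+]\le\frac{8\eps}{1-2\eps}-\frac{\log(1-4\eps)}{\eps}.
\]
The right-hand side increases with $\eps$, and at $\eps=1/20$ it equals $4/9+20\log(5/4)<5$. Hence $x\in\cS$.\qed

\end{document}
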